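# A short proof that reinforced urn processes in continuous time are mixtures of semi-Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muliere, Secchi and Walker proved that their continuous time reinforced urn process on a finite state space is a mixture of semi-Markov processes. Their proof rests on the posterior theory of the beta-Stacy process. We derive the theorem directly from the reinforcement rule, under their assumption that the initial holding time distributions are proper and have no mass at zero. The argument is based on one identity: away from $s$, observing a holding time $s$ multiplies the predictive distribution at $t$ by a function of $\min(s,t)$. Two consecutive observations can therefore be interchanged, and de Finetti's theorem applies. No Lévy process or posterior calculation is needed in the proof.

*Keywords:* Reinforced urn processes; Exchangeability; Predictive distributions; Mixture of semi-Markov processes

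## 1. Introduction

Random walks with reinforcement were first studied by Coppersmith and Diaconis (1986) and Pemantle (1988). Muliere et al. (2003) introduced a continuous time process in which both the holding times and the transitions are reinforced. Their main result, Theorem 7, states that this process is a mixture of semi-Markov processes. Our purpose is to give a simpler proof of that theorem.

The difficulty lies in the exchangeability of the holding times. Muliere et al. obtain it from Walker and Muliere (1997), who construct the beta-Stacy prior from a process with independent increments and calculate its posterior. The resulting predictive distributions are then matched with the reinforcement rule. A separate calculation of the joint law of $n$ urn draws deals with the transitions, and the representation theorem for partially exchangeable arrays completes the proof. James (2006) streamlines the posterior analysis of neutral to the right priors, including the beta-Stacy, by Poisson calculus, but this route also starts from the prior. Arfè et al. (2021) treat a related model in discrete time, where countably many Pólya urns generate the holding times.

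We dispense with the prior and the posterior. Let $F$ be the law of the first holding time in a state, and let $F_s$ be the law of the second, given that the first equals $s$. A comparison of their survival functions gives

$$F_s(\mathrm dt)=w(s\wedge t)\,F(\mathrm dt),\qquad t\ne s,$$

for an explicit function $w$. The law of the first two holding times is thus symmetric, and ties require no calculation. Since reinforcement is additive, symmetry for two observations gives exchangeability of holding times and transitions together. Apart from elementary Stieltjes calculus, the only result used without proof is de Finetti's theorem for a single sequence.

Two parts of the argument are known. The reduction of exchangeability to two consecutive observations is the criterion of Fortini et al. (2000); see also Fortini and Petrone (2024, Theorem 2.3). We prove the case that we need. The passage from an array of holding times and successor states to a semi-Markov process follows Epifani et al. (2002) and Muliere et al. (2003). Our contribution is the direct verification of the criterion through the identity above, which we have not found in earlier work.

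Section 2 proves the identity. Section 3 defines the process and proves the theorem. Section 4, which is not needed for the proof, gives an example and recovers the beta-Stacy law.

## 2. The reinforced renewal process

Let $\alpha$ be a $\sigma$-finite Borel measure on $(0,\infty)$ with continuous part $\alpha_c$, and let $\beta:(0,\infty)\to(0,\infty)$ be measurable. For $t\geqslant0$ put

$$S_{\alpha,\beta}(t)=\exp\left(-\int_0^t\frac{\mathrm d\alpha_c(v)}{\beta(v)}\right)\prod_{a\leqslant t}\frac{\beta(a)}{\beta(a)+\alpha(\{a\})},\tag{1}$$

where the product runs over the atoms of $\alpha$. Call $(\alpha,\beta)$ *admissible* if $F_{\alpha,\beta}=1-S_{\alpha,\beta}$ is a proper distribution function, that is, if it is right continuous and tends to one. This is the standing assumption of Muliere et al. (2003). We use the same symbol for a distribution function and its measure, and omit subscripts when they are clear.

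For any pair $(\alpha,\beta)$, formula (1) gives $S(t)=S(t-)\beta(t)/(\beta(t)+\alpha(\{t\}))$. On any interval $[0,T]$ with $S(T)>0$, the function $S$ is right continuous, and the Stieltjes product rule applied to (1) yields

$$-\mathrm dS(t)=S(t-)\,\frac{\mathrm d\alpha(t)}{\beta(t)+\alpha(\{t\})}=S(t)\,\frac{\mathrm d\alpha(t)}{\beta(t)}.\tag{2}$$

This is the usual relation between a survival function and its hazard measure (Gill and Johansen, 1990).

For an admissible pair, right continuity shows that $I=\{t>0:S(t)>0\}$ is an interval $(0,\zeta)$, with $0<\zeta\leqslant\infty$. Moreover $F(I)=1$: if $\zeta<\infty$, then $S(\zeta)=0$, and the jump formula above forces $S(\zeta-)=0$.

To *reinforce at $s$* is to make the replacement

$$(\alpha,\beta)\longmapsto\bigl(\alpha+\delta_s,\ \beta+\mathbf 1_{(0,s)}\bigr).\tag{3}$$

The *reinforced renewal process* $\{\tau_n\}$ starts from an admissible pair. At step $n$, the time $\tau_n$ is drawn from the distribution $F_{\alpha,\beta}$ of the current pair, which is then reinforced at $\tau_n$. The following lemma shows that this procedure can be continued indefinitely, and that its first two draws can be interchanged.

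**Lemma 1.** *Let $(\alpha,\beta)$ be admissible. For every $s\in I$, the reinforced pair in (3) is admissible, with the same interval $I$. If $F_s$ denotes its distribution, then the measure $F(\mathrm ds)F_s(\mathrm dt)$ on $I^2$ is invariant under $(s,t)\mapsto(t,s)$.*

**Proof.** Write $S_s=1-F_s$ and $S^+=S_{\alpha,\beta+1}$, so that $S^+\geqslant S$. Define

$$w(t)=\frac{\beta(t)}{\beta(t)+1}\,\frac{S^+(t)}{S(t)},\qquad t\in I.$$

The reinforced pair agrees with $(\alpha,\beta+1)$ before $s$ and with $(\alpha,\beta)$ after $s$. At $s$ it contributes to (1) the factor $\beta(s)/(\beta(s)+\alpha(\{s\})+1)$, which is $\beta(s)/(\beta(s)+1)$ times the corresponding factor of $S^+$. Hence

$$S_s(t)=\begin{cases}S^+(t),&t<s,\\ w(s)S(t),&t\geqslant s.\end{cases}$$

This function is right continuous, tends to zero and is positive exactly where $S$ is. The first assertion follows.

On $t>s$ we read off $F_s(\mathrm dt)=w(s)F(\mathrm dt)$. On $t<s$, applying (2) to $S^+$ and to $S$ gives

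$$F_s(\mathrm dt)=S^+(t)\,\frac{\mathrm d\alpha(t)}{\beta(t)+1}=w(t)F(\mathrm dt).$$

Therefore

$$F(\mathrm ds)F_s(\mathrm dt)=w(s\wedge t)\,F(\mathrm ds)F(\mathrm dt)\qquad\text{on }\{s\ne t\},\tag{4}$$

which is symmetric. The restriction to the diagonal is also symmetric, because the interchange fixes every point of the diagonal. $\square$

## 3. The reinforced urn process in continuous time

Let $\mathscr L=\{0,\dots,k\}$. To each state $i\in\mathscr L$ attach an admissible pair $(\alpha^i,\beta^i)$, a measurable function $\phi^i:(0,\infty)\to[0,\infty)$, and Pólya urns $U^i(u)$, $u\geqslant0$. Urn $U^i(u)$ initially holds a mass $c^i_j(u)\geqslant0$ of color $j\in\mathscr L$. The functions $c^i_j$ are measurable, and $|c^i(u)|=\sum_jc^i_j(u)>0$. A draw selects a color with probability proportional to its mass and increases that mass by one.

The holding times $\{\tau^i_n\}$ of state $i$ form a reinforced renewal process started from $(\alpha^i,\beta^i)$. Given these times, the successor states $\sigma^i_1,\sigma^i_2,\dots$ are drawn in order, $\sigma^i_n$ coming from urn $U^i(\phi^i(\tau^i_n))$. The construction is carried out independently for different states. We call the sequence $Z^i_n=(\tau^i_n,\sigma^i_n)$, $n\geqslant1$, the *row* of state $i$.

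**Lemma 2.** *Each row is exchangeable.*

**Proof.** Omit the index $i$. For parameters $\theta=(\alpha,\beta,c)$ with $(\alpha,\beta)$ admissible, put

$$K_\theta(\mathrm dt\times\{j\})=F_{\alpha,\beta}(\mathrm dt)\,\frac{c_j(\phi(t))}{|c(\phi(t))|}.$$

For $z=(s,j)\in I\times\mathscr L$, let $\theta+z$ be obtained by reinforcing $(\alpha,\beta)$ at $s$ and adding one to $c_j(\phi(s))$. These updates are additions, so they commute. Multiplying the law of the times by the conditional probabilities of the colors, we see that $(Z_1,\dots,Z_n)$ has law

$$K_\theta(\mathrm dz_1)\,K_{\theta+z_1}(\mathrm dz_2)\cdots K_{\theta+z_1+\dots+z_{n-1}}(\mathrm dz_n).\tag{5}$$

Take $z=(s,j)$ and $z'=(t,l)$, and write $u=\phi(s)$, $u'=\phi(t)$. Then

$$K_\theta(\mathrm dz)K_{\theta+z}(\mathrm dz')=F(\mathrm ds)F_s(\mathrm dt)\;\frac{c_j(u)\bigl(c_l(u')+\mathbf 1\{u=u',\,j=l\}\bigr)}{|c(u)|\bigl(|c(u')|+\mathbf 1\{u=u'\}\bigr)}.\tag{6}$$

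Both the numerator and the denominator are unchanged when $(u,j)$ and $(u',l)$ are interchanged. By Lemma 1, the measure (6) is therefore symmetric for every such $\theta$.

Now interchange $z_m$ and $z_{m+1}$ in (5). The first $m-1$ factors involve neither variable. The next two form the symmetric measure (6) with parameters $\theta+z_1+\dots+z_{m-1}$, which are admissible by Lemma 1. The remaining factors are unchanged because updates commute. Thus (5) is invariant under adjacent transpositions, and hence under all permutations. $\square$

The process reads its moves from the rows. Fix $L_0=l_0\in\mathscr L$. For $n\geqslant1$, let $(v_n,L_n)$ be the first unused entry in the row of state $L_{n-1}$. Set $T_0=0$, $T_n=v_1+\dots+v_n$, and

$$X_t=L_n\qquad\text{for }T_n\leqslant t<T_{n+1}.$$

This is the continuous time reinforced urn process of Muliere et al. (2003). As in their construction, a transition may lead from a state to itself.

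Let $q_0,\dots,q_k$ be probability measures on $(0,\infty)\times\mathscr L$. A process with successive states $L_n$ and holding times $v_n$, started at $l_0$, is *semi-Markov with kernel $q$* if

$$P[v_m\in B_m,\ L_m=l_m\text{ for }1\leqslant m\leqslant n]=\prod_{m=1}^nq_{l_{m-1}}(B_m\times\{l_m\})\tag{7}$$

for all $n$, all states $l_1,\dots,l_n$ and all Borel sets $B_1,\dots,B_n$. Equivalently, $\{L_n\}$ is a Markov chain with transition probabilities $p_{ij}=q_i((0,\infty)\times\{j\})$ and, given this chain, the holding times are independent, with law $q_i(\,\cdot\times\{j\})/p_{ij}$ for a transition from $i$ to $j$.

We use de Finetti's theorem in the following form (Kallenberg, 2005, Section 1.1). For an infinite exchangeable sequence in a Polish space, there is a random probability measure $Q$, which is a measurable function of the sequence, such that the terms are conditionally independent with common law $Q$, given $Q$.

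**Theorem 3.** *The process $\{X_t,t\geqslant0\}$ constructed above, on a finite state space and from admissible pairs, is a mixture of semi-Markov processes. More precisely, $T_n\to\infty$ almost surely, and there are independent random probability measures $Q_0,\dots,Q_k$ on $(0,\infty)\times\mathscr L$ such that, given $Q=(Q_0,\dots,Q_k)$, the process is semi-Markov with kernel $Q$.*

**Proof.** By Lemma 2, de Finetti's theorem provides a random measure $Q_i$ for row $i$. The rows are independent and $Q_i$ is a function of row $i$. Hence the $Q_i$ are independent and, given $Q$, all the entries $Z^i_r$ are independent, with $Z^i_r$ distributed according to $Q_i$.

Fix $l_1,\dots,l_n$, and let $r_m$ be the number of occurrences of $l_{m-1}$ among $l_0,\dots,l_{m-1}$. The event on the left of (7) equals

$$\bigcap_{m=1}^n\bigl\{Z^{l_{m-1}}_{r_m}\in B_m\times\{l_m\}\bigr\}.$$

The positions $(l_{m-1},r_m)$ are nonrandom and distinct. Given $Q$, the probability of this event is therefore the product in (7) with $q=Q$.

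Finally, given $Q$, the times in each row are independent, identically distributed and strictly positive, so their sum is almost surely infinite. Since $\mathscr L$ is finite, at least one row is read in its entirety. Thus $T_n\to\infty$ almost surely. $\square$

## 4. Examples and concluding remarks

### 4.1. The Blackwell–MacQueen urn

Suppose that $\alpha$ has finite total mass $M$ and that $\beta(t)=\alpha(t,\infty)>0$ for all $t$. Then $S=\beta/M$ and $S^+=(\beta+1)/(M+1)$, so that $w\equiv M/(M+1)$. Identity (4) becomes a familiar property of the urn of Blackwell and MacQueen (1973): the second observation is a fresh draw from $F$ with probability $M/(M+1)$, and otherwise repeats the first. For general $\beta$, the constant is replaced by a function of the smaller observation.

### 4.2. Recovering the beta-Stacy law

Theorem 3 does not require identification of the mixing law. The time marginal $G$ of $Q_i$ can nevertheless be identified afterwards, still without a posterior calculation. Omit the index $i$ and take $t_1\geqslant\dots\geqslant t_n$ in $I$. On the event $\{\tau_1>t_1,\dots,\tau_{m-1}>t_{m-1}\}$, the current pair agrees with $(\alpha,\beta+m-1)$ on $(0,t_m]$. Consequently,

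$$E\prod_{m=1}^n\bigl(1-G(t_m)\bigr)=P[\tau_1>t_1,\dots,\tau_n>t_n]=\prod_{m=1}^nS_{\alpha,\beta+m-1}(t_m).\tag{8}$$

Repetitions among the $t_m$ are allowed, so these moments determine the law of $G$.

The beta-Stacy process of Walker and Muliere (1997) is $1-e^{-\Lambda_t}$, $t\in I$, where $\Lambda$ starts at zero, has independent increments and increases only by jumps. At an atom $a$ of $\alpha$, its jump $J$ satisfies $e^{-J}\sim\mathrm{Beta}(\beta(a),\alpha(\{a\}))$. Its other jumps have Lévy measure $e^{-x\beta(v)}(1-e^{-x})^{-1}\,\mathrm dx\,\mathrm d\alpha_c(v)$. The formula for beta moments and the identity $(1-e^{-rx})/(1-e^{-x})=\sum_{m=1}^re^{-(m-1)x}$ give

$$Ee^{-r(\Lambda_t-\Lambda_s)}=\prod_{m=1}^r\frac{S_{\alpha,\beta+m-1}(t)}{S_{\alpha,\beta+m-1}(s)},\qquad 0\leqslant s\leqslant t<\zeta,\quad r=1,2,\dots$$

With $t_{n+1}=0$ we have $\sum_m\Lambda_{t_m}=\sum_r r(\Lambda_{t_r}-\Lambda_{t_{r+1}})$. By independence of the increments, $E\prod_me^{-\Lambda_{t_m}}$ telescopes to the right side of (8). Hence $G$ is beta-Stacy with parameters $(\alpha,\beta)$, as stated in Theorem 2 of Muliere et al. (2003). Product formulas of this type for processes with independent increments are known; see James (2006, Lemma 5.1) and Mai et al. (2016).
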